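# The Secret Randomness Needed by Transparent Incentive-Aware Recommender Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender system can persuade myopic agents to explore by pooling a doubtful arm with a good one in a secret lottery. Dai, Xu, Qi, and Jordan propose to do this while publishing past rewards and withholding arm identities. Published rewards, however, leak the outcomes of the lotteries. We determine how many secret random bits such a system must consume. Agents are Bayesian, see all past rewards, and share a known opportunity cost, which one arm is known to exceed.

For Bernoulli rewards and a prior density bounded above and away from zero, subpolynomial regret over $T$ rounds requires $(\kappa(\mu)+o(1))\log_2T$ bits at almost every mean vector $\mu$, and this many suffice. The constant $\kappa(\mu)$ is explicit. We also find the entire tradeoff between the almost-sure leading constants of regret and randomness. Pooling with the best arm minimizes regret, whereas pooling with the worst acceptable arm minimizes randomness.

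For $m$ arms with rewards in $[0,1]$, consider the priors under which an even lottery between the known arm and any other arm is always acceptable. With $m\le b\le T$ secret bits, the worst-case Bayesian regret over these priors is $\Theta(T\sqrt{m/b})$. All lower bounds allow unlimited public randomness.

## 1 Introduction

Online platforms learn the quality of products ("arms") from the users ("agents") who try them. An agent accepts a recommendation only if she expects it to cover her opportunity cost. The platform, or *designer*, must nevertheless keep testing arms that look worse than this cost, since the early evidence may be misleading.

Dai et al. (2024) address this conflict with two devices. Their recommendations are *randomized*, so an agent cannot tell whether she is exploring or exploiting. Their mechanism is also *transparent*: agents are shown past rewards, but not the arms that produced them. Their adaptive recommendation policy (ARP) comes with a regret bound of $O(\sqrt{mT\ln(mT)})$ plus the length of a sampling phase.

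In this paper, we ask how much further transparency can be pushed. Could the designer keep only a short random seed secret? If rewards are hidden, the designer can use them in place of coins. If rewards are public, her coins are her only informational advantage, and every reward reveals something about them. Exploration therefore uses up secrecy, and we compute the rate at which it does so.

We consider two scenarios. In the first, rewards are binary and the instance is fixed as the horizon grows. Here we obtain an analogue of the Lai–Robbins theorem for secret bits. Let $c$ be the opportunity cost, $\mu^*$ the largest mean, and $a$ the *smallest* mean above $c$. The optimal number of bits is asymptotic to $\kappa(\mu)\log_2T$, where

$$
\kappa(\mu)=\sum_{i:\mu_i<c}\frac{\mathrm{kl}(\mu_i,c)+\frac{c-\mu_i}{a-c}\,\mathrm{kl}(a,c)}{\mathrm{kl}(\mu_i,\mu^*)},\tag{1}
$$

and $\mathrm{kl}$ is the Bernoulli relative entropy in nats. In the second scenario, rewards are general and the prior is chosen against the horizon. There, regret of order $\sqrt{mT}$ requires a constant number of secret bits per agent.

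### 1.1 Related Work

*Incentivized Exploration.* The field begins with Kremer et al. (2014) and Che and Hörner (2018), the latter with an opportunity-cost constraint. Mansour et al. (2020) and Sellke and Slivkins (2021) measure the price of incentives in regret and in rounds when the history is hidden. Immorlica et al. (2020) disclose selected parts of the history, and Chakarov et al. (2026) give agents outside information. Bahar et al. (2020) study lotteries that must clear a threshold given the full history. We know of no earlier lower bound on the amount of randomness that incentivized exploration needs.

*Games with Bounded Entropy.* The closest results in spirit concern repeated games with known payoffs (Neyman and Okada 2000; Gossner and Vieille 2002; Hubáček et al. 2015). The view of entropy as a stock depleted by an observer's signals comes from this literature; see especially Gossner and Tomala (2007). In our problem the payoffs are unknown, and the demand for randomness is created by learning. Only $O(\ln T)$ rounds need be randomized, so results on per-round entropy rates do not determine Eq. (1). Section 5 also uses the relative-entropy argument of Gossner (2011).

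*Randomness Recycling.* We count bits as Knuth and Yao (1976) do. We store unused randomness as a uniform integer, a device developed by Draper and Saad (2026), and we extract uniform variables by conditioning on counts, as in Elias (1972). Exact samplers must pay the entropy of each lottery. Our policy pays only the mutual information between the arm and its reward.

*Bandits.* We use the change of measure of Lai and Robbins (1985), the KL-UCB index (Garivier and Cappé 2011) with the analysis in Lattimore and Szepesvári (2020, Ch. 10), and MOSS (Audibert and Bubeck 2009). Shufaro et al. (2024) relate regret to bits of acquired information, which is a different resource.

### 1.2 Our Contributions

- *A Pathwise Lower Bound.* For Bernoulli rewards, every prior, and every incentive-compatible policy, we bound the bits consumed from below in terms of the pull counts (Theorem 3).
- *The Exact Tradeoff.* For Bernoulli rewards and prior densities bounded above and away from zero, we construct a policy that matches the resulting bounds (Theorems 1, 2, and 4). This determines the optimal pairs of leading constants for regret and randomness at almost every instance.
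- *The Worst-Case Rate.* For bounded rewards and priors that always permit an even lottery with the known arm, we prove the rate $\Theta(T\sqrt{m/b})$ for $m\le b\le T$ (Theorems 5 and 6).

Section 2 gives the model. Sections 3 and 4 treat binary rewards, Section 5 treats general rewards, and Section 6 lists open questions. The proofs are in the Appendix.

## 2 Model

### 2.1 Interaction Protocol

There are $m\ge2$ arms. Their reward distributions on $[0,1]$ are drawn once from a common prior $\pi$ and have means $\mu=(\mu_1,\dots,\mu_m)$. All agents have the same known opportunity cost $c\in(0,1)$. As in Dai et al. (2024), $\mu_1$ is a known constant with $\mu_1>c$.

The designer commits to a public policy. She has a public random variable $W$ and a secret tape $\omega$ of independent fair bits. These are independent of each other and of the instance. In round $t$ she reads finitely many further bits, possibly none, and recommends an arm $I_t$. Whether to read another bit, and which arm to recommend, are functions of $W$, the past rewards, and the bits read so far. An agent who follows the recommendation receives a reward $X_t$, which is published.

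Let $B_T$ be the number of bits read in the first $T$ rounds. Memory and computation are unrestricted, so bits may be reused.

### 2.2 Agent's Incentive

A policy is *incentive compatible* if, almost surely,

$$
q_t:=\mathbb E[\mu_{I_t}\mid W,X_1,\dots,X_{t-1}]\ge c\qquad\text{for all }t.\tag{2}
$$

Agents follow such a policy.

Eq. (2) is a Bayesian formulation of the transparent mechanism, with the complete reward history disclosed and arm identities undisclosed. Dai et al. also condition on $I_t=i$ when they write their constraint. By the tower property, any constraint that conditions on more information implies Eq. (2). Our lower bounds therefore also hold if agents see arm identities or further messages. Our upper bounds are for Eq. (2).

### 2.3 Designer's Objective

Let $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$, and let $N_i(T)$ count the pulls of arm $i$. The designer wants to keep both $B_T$ and the regret

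$$
R_T=\sum_i\Delta_iN_i(T)
$$

small. We write $\mathbb P_\mu,\mathbb E_\mu$ for a fixed Bernoulli instance and $\mathbb P,\mathbb E$ for averages over the prior. As in the regret theorems of Dai et al., no fairness constraint is imposed.

## 3 Optimal Policy Under Binary Rewards

In Sections 3 and 4, rewards are Bernoulli and policies do not depend on the horizon. Call $\mu$ *regular* if its coordinates are distinct and lie in $(0,1)\setminus\{c\}$. The first coordinate is always the known $\mu_1<1$.

For $\beta\in(0,1]$, a policy is *$\beta$-efficient* if $\mathbb E_\mu R_T=O(T^{1-\beta+\epsilon})$ for every regular $\mu$ and every $\epsilon>0$. Thus $\beta=1$ means subpolynomial regret, and a bound of the order stated for ARP gives $\beta=1/2$.

For regular $\mu$, the *bad* arms are $\mathcal B=\{i:\mu_i<c\}$ and the *good* arms are $\mathcal G=\{j:\mu_j>c\}$. Let $n_i=1/\mathrm{kl}(\mu_i,\mu^*)$ for suboptimal $i\ge2$, and let $n_i=0$ otherwise. A *cover* is a vector $z\ge0$ supported on $\mathcal G$ with

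$$
\sum_{j\in\mathcal G}z_j(\mu_j-c)=D:=\sum_{i\in\mathcal B}n_i(c-\mu_i).
$$

It lists good pulls whose surplus offsets the deficit of the bad pulls. Define

$$
r(z)=\sum_i\Delta_i\max\{n_i,z_i\},\qquad
h(z)=\sum_{i\in\mathcal B}n_i\,\mathrm{kl}(\mu_i,c)+\sum_{j\in\mathcal G}z_j\,\mathrm{kl}(\mu_j,c).\tag{3}
$$

By convexity, $\mathrm{kl}(x,c)/(x-c)$ increases in $x>c$. Hence $h$ is minimized by using only the worst good arm, and $\min_zh(z)=\kappa(\mu)$.

### 3.1 Recycling Recommendation Policy

Assume that for some $\Lambda<\infty$,

$$
(\mu_2,\dots,\mu_m)\text{ has a density }f\text{ on }[0,1]^{m-1}\text{ with }\sup f\le\Lambda\inf f.\tag{4}
$$

The *recycling recommendation policy* (RRP) takes $\beta$, $\Lambda$, and a *cover rule* $w$. The rule maps each $x\in[0,1]^m$ with $x_1=\mu_1$ to a probability vector $w(x)$ supported on $\{j:x_j>c\}$.

RRP runs in epochs. An epoch is either a single deterministic recommendation or a *block* of lotteries. Consider an epoch that starts in round $t$, after $k-1$ blocks. Let $N_i$ and $S_i$ be the current numbers of pulls and successes of arm $i$. Set

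$$
\ell=1+\lfloor\ln\min\{k,N_2+1,\dots,N_m+1\}\rfloor .
$$

Let $U_1=\underline\mu_1=\mu_1$. For $i\ge2$, let

$$
\begin{aligned}
U_i&=\max\{v\in[S_i/N_i,1]:N_i\,\mathrm{kl}(S_i/N_i,v)\le\beta\ln t\},\\
\underline\mu_i&=\max\Big\{0,\ \frac{S_i+1}{N_i+\ell+2}-\frac{\Lambda}{2\sqrt{N_i+3}}\Big\},
\end{aligned}
$$

with $U_i=1$ if $N_i=0$. Ties are broken by index, lexicographic ranks start at $0$, and $e_i$ is the $i$th unit vector.

**Algorithm 1 (RRP).** Initialize $k=1$ and $(Z,M)=(0,1)$. In each epoch:

1. **Target.** Let $i$ maximize $U_i$. If $\underline\mu_i\ge c$, recommend $i$ to one agent and end the epoch. Otherwise, run block $k$ as follows.
2. **Lottery.** With $\bar a=\langle w(\underline\mu),\underline\mu\rangle$, let
$$
p^\circ=\frac{\bar a-c}{\bar a-\underline\mu_i}\,e_i+\frac{c-\underline\mu_i}{\bar a-\underline\mu_i}\,w(\underline\mu).
$$
Obtain $p$ by rounding each coordinate down to a multiple of $1/k$ and giving the removed mass to the arm with the largest $\underline\mu_j$.
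3. **Drawing.** Let $V=k^\ell$. While $M<2k^2V$, read a bit $\xi$ and set $(Z,M)\leftarrow(2Z+\xi,2M)$. Let $Q=\lfloor M/V\rfloor$. If $Z\ge QV$, declare a *failure*, reset $(Z,M)$ to $(0,1)$, and repeat this step. Otherwise, let $u\in[k]^\ell$ be the string of rank $Z\bmod V$, and set $(Z,M)\leftarrow(\lfloor Z/V\rfloor,Q)$.
4. **Pooling.** Assign $kp_j$ symbols of $[k]$ to each arm $j$, in order. Recommend to the next $\ell$ agents the arms that own $u_1,\dots,u_\ell$.
5. **Recycling.** The block's *tally* lists each arm's numbers of pulls and successes. Let $\mathcal S\subseteq[k]^\ell$ be the set of strings that give this tally when paired with the observed reward sequence. Set $(Z,M)\leftarrow(Z|\mathcal S|+\mathrm{rank}_{\mathcal S}(u),\,M|\mathcal S|)$ and increase $k$ by one.

Step 2 ensures that

$$
\langle p,\underline\mu\rangle\ge\langle p^\circ,\underline\mu\rangle=c .\tag{5}
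$$

The savings come from Step 5. The designer needs only the tally in order to learn. Given the tally and the rewards, the string $u$ is uniform on $\mathcal S$ whatever $\mu$ is, so its rank can be reused as a secret.

### 3.2 Incentive Guarantee

**Theorem 1.** *For every $\beta$ and every cover rule, RRP satisfies Eq. (2) in every round, simultaneously for all priors that satisfy Eq. (4).*

### 3.3 Regret and Randomness Analysis

**Theorem 2.** *For every regular $\mu$, RRP has $\mathbb E_\mu R_T=O(T^{1-\beta}+\ln T)$, so it is $\beta$-efficient. If $w$ is also continuous at $\mu$, then $\mathbb P_\mu$-almost surely,*

$$
\Big(\frac{R_T}{\ln T},\frac{B_T}{\log_2T}\Big)\longrightarrow\big(\beta r(z),\beta h(z)\big),\qquad\text{where } z=\frac{D\,w(\mu)}{\langle w(\mu),\mu\rangle-c}.
$$

Two natural rules are continuous at every regular $\mu$. The rule that picks the smallest coordinate above $c$ uses $(\beta\kappa(\mu)+o(1))\log_2T$ bits. The rule that picks the largest coordinate attains, for $\beta=1$, the Lai–Robbins constant $\sum_i\Delta_in_i$ almost surely. At a given $\mu$, any cover $z\ne0$ is attained by taking $w=z/\|z\|_1$ near $\mu$.

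## 4 Lower Bounds Under Binary Rewards

### 4.1 The Price of a Pull

For $a\in(c,1)$, define

$$
g_a(x)=\mathrm{kl}(x,c)+\frac{c-x}{a-c}\,\mathrm{kl}(a,c).
$$

This is the height of the curve $x\ln x+(1-x)\ln(1-x)$ above its secant through $c$ and $a$. The next result makes no assumption on regret.

**Theorem 3.** *Consider any prior on Bernoulli instances and any incentive-compatible policy. Almost surely on the event that $\mu$ is regular, for every $a\in(c,1)$ and $\epsilon>0$ there is a finite random $C$ such that, for all $T$,*

$$
B_T\ln2\ \ge\sum_{i:\mu_i<a}N_i(T)\big(g_a(\mu_i)-\epsilon\big)-C .
$$

If $a$ is the mean of the worst good arm, the sum runs over the bad arms. Each pull of a bad arm $i$ then costs at least $g_a(\mu_i)>0$ nats asymptotically.

### 4.2 Optimality of RRP

**Theorem 4.** *Consider any prior on Bernoulli instances and any incentive-compatible, $\beta$-efficient policy. Almost surely on the event that $\mu$ is regular:*

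*(a) $\liminf_{T\to\infty}B_T/\log_2T\ge\beta\kappa(\mu)$.*

*(b) For every finite limit point $(\rho,\eta)$ of $(R_T/\ln T,\,B_T/\log_2T)$, some cover $z$ satisfies $\rho\ge\beta r(z)$ and $\eta\ge\beta h(z)$.*

Under Eq. (4), Theorems 2 and 4 match at almost every $\mu$. In particular, under such a prior, an incentive-compatible policy that reads $o(\ln T)$ secret bits is not $\beta$-efficient for any $\beta>0$.

### 4.3 The Role of the Cover

The two objectives can conflict. Let $\beta=1$, $c=0.5$, and $\mu=(0.6,0.9,0.1)$. By Eq. (3), the optimal tradeoff is the segment joining the following two points.

| Cover | $R_T/\ln T$ | $B_T/\log_2T$ |
|---|---|---|
| Best arm (mean $0.9$) | $0.455$ | $0.419$ |
| Worst good arm (mean $0.6$) | $1.138$ | $0.255$ |

A barely acceptable arm must be pulled many times to offset one bad pull, which raises regret. However, its surplus is linear in $\mu_j-c$, while its leakage $\mathrm{kl}(\mu_j,c)$ is quadratic. It therefore reveals less in total.

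## 5 Optimal Policy Under General Rewards

We now allow rewards in $[0,1]$ and let the policy depend on the horizon and on the prior.

For $0<\lambda\le1/8$, set $c=1/2-\lambda$ and define a prior $\pi_\lambda$ as follows. Arm 1 always pays $1/2$. In state $0$, which has probability $1/2$, every other arm is Bernoulli with mean $1/2-2\lambda$. For $i\ge2$, state $i$ has probability $1/(2(m-1))$ and differs from state $0$ only in that arm $i$ has mean $1/2+\lambda$.

**Theorem 5.** *Under $\pi_\lambda$, every incentive-compatible policy with $\mathbb EB_T\le b$ satisfies*

$$
\mathbb ER_T\ \ge\ \frac{\lambda T}{8}\exp\Big(-\frac{78(\lambda^2b+1)}{m-1}\Big).
$$

Fix $\lambda=1/8$ and $m$, and let $T\to\infty$. Then regret $O(\sqrt{T\ln T})$ requires $\Omega(m\ln T)$ bits, even when the horizon is known.

Next, let $\Pi_m$ be the class of pairs $(\pi,c)$ from Section 2 for which $\mu_1+\mu_i\ge2c$ almost surely for all $i$. In this class, exploring with probability $1/2$ is acceptable from the first round, so there is no cold-start problem. Define

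$$
R^\dagger(T,m,b)=\sup_{(\pi,c)\in\Pi_m}\ \inf\ \mathbb ER_T,
$$

where the infimum is over incentive-compatible policies with $\mathbb EB_T\le b$.

**Theorem 6.** *There is an absolute constant $c_0>0$ such that, for all integers $2\le m\le b\le T$,*

$$
c_0\,T\sqrt{m/b}\ \le\ R^\dagger(T,m,b)\ \le\ 98\,T\sqrt{m/b}.
$$

*The upper bound is attained by a policy that reads exactly $b$ bits.*

In this range, a uniform guarantee of order $\sqrt{mT}$ over $\Pi_m$ needs $b=\Omega(T)$. A uniform guarantee of order $\sqrt{mT\ln(mT)}$, which is ARP's bound without its additive term, needs $b=\Omega(T/\ln(mT))$. Without the incentive constraint, MOSS achieves order $\sqrt{mT}$ with no randomness at all.

## 6 Discussion

When all rewards are public, a designer who explores must keep drawing new secrets. We have determined the exact rate for binary rewards under Eq. (4), and the worst-case order over $\Pi_m$ for bounded rewards.

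The lower bounds assume that the tape is the designer's only private information. Unpublished rewards, or unpublished refusals by agents with private costs, could replenish it. It would be useful to know the exchange rate between such data and secret bits.

Two other questions remain open. Theorems 2 and 4 let the designer read bits on demand, and the exact regret exponent for a seed of fixed length may be different. Also, the ex-post fairness criterion of Dai et al. limits which agents may receive a lottery, and we have not determined how it changes the tradeoff.

## A Technical Proofs

### A.1 Auxiliary Results

In almost-sure statements, implied constants may be random. We use two standard strong laws for martingale differences $\xi_t$ (see Williams 1991, Ch. 12).

- **(M1)** Suppose $|\xi_t|\le C\chi_t$ for a constant $C$ and predictable $\chi_t\in\{0,1\}$. Then almost surely, for every $\epsilon>0$, $|\sum_{t\le T}\xi_t|\le\epsilon\sum_{t\le T}\chi_t+O(1)$.
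- **(M2)** If $\sum_t\mathbb E\xi_t^2/t^2<\infty$, then $\sum_{t\le T}\xi_t=o(T)$ almost surely.

**Lemma 1.** *Suppose rewards take values in a finite set. For any prior and policy, let $P(x\mid\cdot)$ be the conditional probability that the first $T$ rewards equal $x$. Then almost surely,*

$$
L_T:=\frac{P(X_1,\dots,X_T\mid W,\omega)}{P(X_1,\dots,X_T\mid W)}\le2^{B_T}.
$$

*Proof.* Fix $W$, $\omega$, and a reward sequence $x$. Suppose the policy reads a prefix of length $B$ when it is fed $x$. Every tape with this prefix yields the same arms along $x$, and hence gives $x$ the same probability. These tapes have measure $2^{-B}$, so $P(x\mid W)\ge2^{-B}P(x\mid W,\omega)$. ∎

The next lemma is the Lai–Robbins argument in almost-sure form.

**Lemma 2.** *For a $\beta$-efficient policy, a regular $\mu$, and any arm $i$, we have $\liminf_TN_i(T)/\ln T\ge\beta n_i$, $\mathbb P_\mu$-almost surely.*

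*Proof.* We may assume that $i\ge2$ is suboptimal. Fix $v\in(\mu^*,1)$ and $\epsilon\in(0,\beta/3)$. Replacing $\mu_i$ by $v$ gives a regular vector $\mu'$. Let $Y_n$ be the log-likelihood ratio of $\mu$ against $\mu'$ for the first $n$ rewards of arm $i$. Set

$$
\nu_T=\frac{(\beta-3\epsilon)\ln T}{\mathrm{kl}(\mu_i,v)},\qquad F_T=\{N_i(T)\le\nu_T,\ Y_{N_i(T)}\le(\beta-2\epsilon)\ln T\}.
$$

For large $T$, a change of measure and Markov's inequality give

$$
\mathbb P_\mu(F_T)\le T^{\beta-2\epsilon}\,\mathbb P_{\mu'}(N_i(T)\le\nu_T)\le\frac{T^{\beta-2\epsilon}\,\mathbb E_{\mu'}R_T}{(v-\mu^*)(T-\nu_T)}=O(T^{-\epsilon}).
$$

By Borel–Cantelli, only finitely many of the events $F_{2^j}$ occur. By the strong law, $\max_{n\le\nu_T}Y_n\le(\beta-2\epsilon)\ln T$ for all large $T$. Hence $N_i(2^j)>\nu_{2^j}$ for all large $j$. Since $N_i$ is nondecreasing, the claim follows on letting $\epsilon\downarrow0$ and $v\downarrow\mu^*$. ∎

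### A.2 Proof of Theorem 1

At the start of an epoch, define the *ledger* to be the list of all past rewards, together with the tally and the number of failures of each past block. The ledger determines all $N_i$ and $S_i$, the number of bits read, $M$, and the target, length, and lottery of the new epoch.

**Lemma 3.** *Given $\mu$ and the ledger at the start of an epoch, $Z$ is uniform on $\{0,\dots,M-1\}$, and the unread bits are fair and independent of $Z$. If the epoch is a block, $u$ is conditionally uniform on $[k]^\ell$. Given also the block's rewards and tally, $u$ is uniform on $\mathcal S$.*

*Proof.* We use induction on epochs. The first assertion holds initially. A single-round epoch preserves it, because its reward is conditionally independent of the tape.

In a block, appending a bit and resetting both preserve uniformity. Conditional on any number of failures followed by a success, $(\lfloor Z/V\rfloor,u)$ is uniform on $\{0,\dots,Q-1\}\times[k]^\ell$.

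Given this pair, a reward sequence has probability $\prod_j\mu_j^{s_j}(1-\mu_j)^{t_j-s_j}$, where $(t_j,s_j)_j$ is the resulting tally. This probability is constant over $u\in\mathcal S$. Given the rewards and the tally, the pair is therefore uniform on $\{0,\dots,Q-1\}\times\mathcal S$. Step 5 maps this set bijectively onto $\{0,\dots,Q|\mathcal S|-1\}$. No step inspects the unread bits. ∎

Fix a round $t$. Let $\mathcal H_t$ consist of the ledger at the start of the epoch containing $t$, together with the arms and rewards of that epoch's earlier rounds. Set $p=e_i$ for a single-round epoch with target $i$. The symbols of $u$ are independent by Lemma 3, so

$$
\mathbb P(I_t=j\mid\mu,\mathcal H_t)=p_j.\tag{6}
$$

The record $\mathcal H_t$ determines the total counts $N_j',S_j'$ before round $t$. Every tape consistent with $\mathcal H_t$ gives these same counts. Thus the likelihood of $\mathcal H_t$ is proportional to $\prod_j\mu_j^{S_j'}(1-\mu_j)^{N_j'-S_j'}$. By Eq. (4), the posterior density of $\mu_j$, for $j\ge2$, is at most $\Lambda$ times the $\mathrm{Beta}(S_j'+1,N_j'-S_j'+1)$ density.

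This Beta law has mean $(S_j'+1)/(N_j'+2)$ and standard deviation at most $1/(2\sqrt{N_j'+3})$. Therefore

$$
\mathbb E[\mu_j\mid\mathcal H_t]\ge\frac{S_j'+1}{N_j'+2}-\frac{\Lambda}{2\sqrt{N_j'+3}} .
$$

Since $S_j'\ge S_j$, $N_j\le N_j'\le N_j+\ell$, and $\mu_j\ge0$, we get $\mathbb E[\mu_j\mid\mathcal H_t]\ge\underline\mu_j$. This also holds for $j=1$.

Eq. (6), together with Eq. (5) or the test in Step 1, now gives $\mathbb E[\mu_{I_t}\mid\mathcal H_t]\ge\langle p,\underline\mu\rangle\ge c$. The record $\mathcal H_t$ contains all past rewards, and RRP does not use $W$. The tower property yields Eq. (2). ∎

### A.3 Proof of Theorem 2

Fix a regular $\mu$ with best arm $i^*$. Let $\hat\mu_{i,n}$ be the mean of the first $n$ rewards of arm $i$. Take $\epsilon>0$ smaller than a quarter of the least distance between two of the numbers $0,1,c,\mu_1,\dots,\mu_m$.

*Step 1: Estimates.* For $i\ge2$ and $N_i\ge1$, the bound $\ell\le1+\ln(N_i+1)$ gives

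$$
|\underline\mu_i-S_i/N_i|\le\delta(N_i),\qquad\delta(n):=\frac{3+\ln(n+1)}n+\frac\Lambda{2\sqrt n}.\tag{7}
$$

Let $\Gamma$ be the least positive integer such that $\delta(n)\le\epsilon/2$ and $|\hat\mu_{i,n}-\mu_i|\le\epsilon/2$ for all $n\ge\Gamma$ and $i\ge2$. Hoeffding's inequality gives $\mathbb E_\mu\Gamma<\infty$.

Call arm $j$ *misjudged* in an epoch if $|\underline\mu_j-\mu_j|>\epsilon$. In that case $j\ge2$, $N_j<\Gamma$, and the epoch lasts at most $1+\ln\Gamma\le\Gamma$ rounds. Hence there are at most $2m\Gamma$ pulls of misjudged arms in total.

*Step 2: Targets.* If $i^*=1$, let $\tau=1$. Otherwise, let $\tau$ be the least $t$ such that $n\,\mathrm{kl}(\hat\mu_{i^*,n},\mu^*-\epsilon)\le\beta\ln t$ for every $n$ with $\hat\mu_{i^*,n}<\mu^*-\epsilon$.

For $x\le\mu^*-\epsilon$ we have $\mathrm{kl}(x,\mu^*)\ge\mathrm{kl}(x,\mu^*-\epsilon)+2\epsilon^2$. Chernoff's bound then gives

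$$
\mathbb P_\mu(\tau>t)\le\sum_{n\ge1}t^{-\beta}e^{-2n\epsilon^2}\le\frac{t^{-\beta}}{2\epsilon^2}.
$$

In particular, $\tau<\infty$ almost surely.

In an epoch starting at $t\ge\tau$, we have $U_{i^*}\ge\mu^*-\epsilon$. If its target $i$ is suboptimal, then $i\ne1$ and

$$
N_i\le\max\Big\{\Gamma,\ \frac{\beta\ln t}{\mathrm{kl}(\mu_i+\epsilon,\mu^*-\epsilon)}\Big\}.\tag{8}
$$

Let $A_T$ count the rounds up to $T$ in which the arm pulled is the current target and is suboptimal. Epochs starting by round $T$ last at most $1+\ln T$ rounds. Hence

$$
A_T\le\min\{\tau,T\}+m\Gamma+O(\ln T),\tag{9}
$$

with a deterministic implied constant. Thus $\mathbb E_\mu A_T=O(T^{1-\beta}+\ln T)$.

*Step 3: Expected regret.* An arm $j$ other than the target is pulled only if $\underline\mu_j>c$. If such an arm is bad, it is misjudged. So at most $A_T+2m\Gamma$ pulls up to round $T$ go to arms that are bad or misjudged.

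In a block, every arm that is neither bad nor misjudged has $\underline\mu_j\ge c+\epsilon$. Since $\langle p^\circ,\underline\mu\rangle=c$ and $\underline\mu\ge0$, these arms have total $p^\circ$-mass at most $c/(c+\epsilon)\le1-\epsilon$. Rounding moves mass at most $m/k$. Therefore,

$$
\text{for }k\ge2m/\epsilon,\quad p\text{ gives mass at least }\epsilon/2\text{ to bad or misjudged arms.}\tag{10}
$$

Let $K_T$ count the rounds up to $T$ that lie in blocks. Eqs. (6) and (10) give

$$
\mathbb E_\mu K_T\le O(1)+\frac2\epsilon\,\mathbb E_\mu[A_T+2m\Gamma].
$$

Since $R_T\le A_T+K_T$, the expected regret bound follows.

*Step 4: Almost-sure pull counts.* RRP is $\beta$-efficient by Step 3. Lemma 2 shows that every suboptimal arm $i\ge2$ is pulled infinitely often, and sublinear expected regret shows the same for $i^*$. By Eq. (7), $\underline\mu\to\mu$.

From some time on, therefore, no arm is misjudged, blocks are exactly the epochs with a bad target, and bad arms are pulled only as targets. If $\mathcal B=\emptyset$, there are finitely many blocks and $z=0$. The theorem then follows from Eq. (8) with $\epsilon\downarrow0$ and Lemma 2. So assume $\mathcal B\ne\emptyset$. There are then infinitely many blocks, and their lengths satisfy $\ell_k\to\infty$ and $\ell_k\le1+\ln k$.

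Let $p_k$ be the lottery of block $k$. Given the ledger at its start, the number of pulls of arm $j$ in the block is $\mathrm{Binomial}(\ell_k,p_{k,j})$. This number is recorded in all later ledgers. Applying (M2) to the ledger filtration gives

$$
\#\{\text{pulls of }j\text{ in blocks }1,\dots,n\}=\sum_{k\le n}\ell_kp_{k,j}+o(n).\tag{11}
$$

Let $k(T)$ be the number of blocks begun by round $T$. These blocks end by round $T+1+\ln T$, so by Eq. (9) they contain $O(\ln T)$ bad pulls. Eqs. (10) and (11) imply

$$
k(T)\le\sum_{k\le k(T)}\ell_k=O(\ln T).\tag{12}
$$

In particular, each of these blocks has length $O(\ln\ln T)$. Eq. (8) with $\epsilon\downarrow0$ and Lemma 2 now give

$$
N_i(T)/\ln T\to\beta n_i\qquad(i\in\mathcal B).\tag{13}
$$

For $j\in\mathcal G$, let $C_j(T)$ count the pulls of $j$ inside blocks up to round $T$. By the definition of $p^\circ$ and the continuity of $w$ at $\mu$,

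$$
p_{k,j}-\frac{w_j(\mu)}{\langle w(\mu),\mu\rangle-c}\sum_{i\in\mathcal B}(c-\mu_i)\,p_{k,i}\longrightarrow0 .
$$

Multiply by $\ell_k$, sum over $k\le k(T)$, and use Eqs. (11)–(13). This gives

$$
C_j(T)/\ln T\to\beta z_j\qquad(j\in\mathcal G).\tag{14}
$$

Now let $j\in\mathcal G$ be suboptimal. Let $t$ be the last round up to $T$ in which $j$ is pulled outside a block, with $t=1$ if there is none. By Step 2 and Eq. (14),

$$
\begin{aligned}
N_j(T)&=N_j(t)+C_j(T)-C_j(t)\\
&\le\beta n_j\ln t+\beta z_j\ln(T/t)+o(\ln T)\\
&\le\beta\max\{n_j,z_j\}\ln T+o(\ln T).
\end{aligned}
$$

Lemma 2 and Eq. (14) give the reverse bound. Together with Eq. (13), this proves $R_T/\ln T\to\beta r(z)$.

*Step 5: Bits.* We track $\ln M$, which rises by $\ln2$ with each bit read.

An attempt in block $k$ fails with probability less than $V/M\le1/(2k^2)$. The expected total number of failures is thus finite, so resets remove $O(1)$ from $\ln M$ almost surely.

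A successful draw followed by recycling replaces $M$ by $Q|\mathcal S|$. This lowers $\ln M$ by

$$
J_k+\ln\frac M{QV},\qquad\text{where }J_k:=\ln\frac V{|\mathcal S|}\quad\text{and}\quad0\le\ln\frac M{QV}\le\frac1{2k^2}.
$$

The value of $M$ never exceeds the largest level reached by reading bits. Through block $n$ it is therefore at most $4n^{3+\ln n}$. Using Eq. (12), we obtain

$$
B_T\ln2=\sum_{k\le k(T)}J_k+o(\ln T).\tag{15}
$$

Let $\bar J_k$ be the conditional mean of $J_k$ given the ledger at the start of block $k$, and let $x$ be the block's reward sequence. Write $H$ and $\mathrm I$ for entropy and mutual information under this conditional law. By Lemma 3,

$$
\bar J_k=H(u)-H(u\mid x,\text{tally})=\mathrm I(u;x)+\mathrm I(u;\text{tally}\mid x).
$$

The tally takes at most $(\ell_k+1)^{2m}$ values, so the last term is $o(\ell_k)$. The pairs $(u_s,x_s)$ are i.i.d., so

$$
\mathrm I(u;x)=\ell_k\sum_jp_{k,j}\,\mathrm{kl}(\mu_j,\langle p_k,\mu\rangle).
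$$

Since $\langle p_k,\mu\rangle\to c$, it follows that $\bar J_k=\ell_k\sum_jp_{k,j}\,\mathrm{kl}(\mu_j,c)+o(\ell_k)$.

Finally, $J_k$ is determined by the next ledger and lies in $[0,(1+\ln k)\ln k]$. By (M2), $\sum_{k\le n}(J_k-\bar J_k)=o(n)$. Substituting Eqs. (11)–(14) into Eq. (15) gives $B_T\ln2=(\beta h(z)+o(1))\ln T$. ∎

### A.4 Proof of Theorem 3

*Step 1: Leakage is bounded by the bits read.* Let $\mathcal F_t=\sigma(W,\omega,X_1,\dots,X_t)$. The arm $I_t$ is $\mathcal F_{t-1}$-measurable. Let $\tilde\mu_t=\mathbb E[\mu_{I_t}\mid\mathcal F_{t-1}]$ be the designer's forecast. Writing $f_x$ for the Bernoulli$(x)$ mass function, the ratio in Lemma 1 is

$$
L_T=\prod_{t\le T}\frac{f_{\tilde\mu_t}(X_t)}{f_{q_t}(X_t)}.
$$

For $s\in(0,1)$, consider the Rényi divergence

$$
d_s(x,q)=-\frac1s\ln\big(x^{1-s}q^s+(1-x)^{1-s}(1-q)^s\big).
$$

The argument of the logarithm is concave in $q$ and attains its maximum $1$ at $q=x$. Hence $d_s\ge0$, and $d_s(x,\cdot)$ is nondecreasing on $[x,1]$. As $s\downarrow0$, $d_s\to\mathrm{kl}$ uniformly on compact subsets of $(0,1)^2$.

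The realized $X_t$ has positive probability under both forecasts, so $d_s(\tilde\mu_t,q_t)$ is almost surely finite. The process

$$
L_T^{-s}\exp\Big(s\sum_{t\le T}d_s(\tilde\mu_t,q_t)\Big)
$$

is a nonnegative $(\mathcal F_T)$-martingale, so its paths are almost surely bounded. By Lemma 1, almost surely for all rational $s$,

$$
\sum_{t\le T}d_s(\tilde\mu_t,q_t)\le B_T\ln2+O(1).\tag{16}
$$

*Step 2: The designer's forecast is consistent.* By martingale convergence, $\mathbb E[\mu_i\mid\mathcal F_t]\to\mathbb E[\mu_i\mid\mathcal F_\infty]$. On the $\mathcal F_\infty$-event that arm $i$ is pulled infinitely often, $\mu_i$ is the limit of the arm's sample means. The conditional expectation therefore equals $\mu_i$ on that event. The remaining arms account for finitely many rounds. Thus $\tilde\mu_t-\mu_{I_t}\to0$ almost surely.

*Step 3: The agents' forecast is calibrated.* For rational $a\in(c,1)$, let $\chi_t=\mathbf 1\{q_t\le a\}$. Let $\psi_t=g_a'(q_t)$ if $\chi_t=1$, and let $\psi_t=0$ otherwise. By Eq. (2), $|\psi_t|\le\chi_t\max_{[c,a]}|g_a'|$. Write

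$$
\psi_t(\mu_{I_t}-q_t)=\psi_t(X_t-q_t)-\psi_t(X_t-\mu_{I_t}).
$$

The first term is a martingale difference for the public filtration $\sigma(W,X_1,\dots,X_t)$. The second is a martingale difference for $\mathcal F_t\vee\sigma(\mu)$. By (M1), almost surely for all rational $a$ and all $\epsilon>0$,

$$
\Big|\sum_{t\le T}\psi_t(\mu_{I_t}-q_t)\Big|\le\frac\epsilon2\sum_{t\le T}\chi_t+O(1).\tag{17}
$$

*Step 4: Convexity.* Fix an outcome for which Steps 1–3 hold and $\mu$ is regular. First let $a$ be rational and different from every $\mu_i$, and write $g=g_a$.

The function $g$ is strictly convex and vanishes at $c$ and $a$. Thus $g\le0$ on $[c,a]$, $g>0$ elsewhere, and $g'(a)>0$. It differs from $x\ln x+(1-x)\ln(1-x)$ by an affine function, so

$$
\mathrm{kl}(x,q)=g(x)-g(q)-g'(q)(x-q).
$$

We may decrease $\epsilon$ so that $g(\mu_j)\ge\epsilon$ whenever $\mu_j>a$. Choose a sufficiently small rational $s$. By Step 2, the following hold for all large $t$.

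- If $q_t\le a$, then $q_t\in[c,a]$, and
$$d_s(\tilde\mu_t,q_t)\ge\mathrm{kl}(\mu_{I_t},q_t)-\tfrac\epsilon2\ge g(\mu_{I_t})-\psi_t(\mu_{I_t}-q_t)-\tfrac\epsilon2 .$$
- If $\mu_{I_t}<a<q_t$, then $\tilde\mu_t<a$, and
$$d_s(\tilde\mu_t,q_t)\ge d_s(\tilde\mu_t,a)\ge\mathrm{kl}(\mu_{I_t},a)-\tfrac\epsilon2\ge g(\mu_{I_t})-\tfrac\epsilon2 .$$

In all other rounds, use $d_s\ge0$. Summing and applying Eqs. (16) and (17),

$$
B_T\ln2+O(1)\ge\sum_{t\le T:\ q_t\le a\text{ or }\mu_{I_t}<a}\big(g(\mu_{I_t})-\epsilon\big).
$$

The terms with $\mu_{I_t}>a$ are nonnegative, and dropping them proves the claim for this $a$.

For general $a$, choose a rational $a'\in(c,a)$ such that no mean lies in $[a',a)$ and $|g_{a'}(\mu_i)-g_a(\mu_i)|\le\epsilon/2$ for all $i$. Then apply the claim with $a'$ and $\epsilon/2$. ∎

### A.5 Proof of Theorem 4

Fix an outcome with regular $\mu$ for which the conclusions of Theorem 3 and Lemma 2 hold.

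(a) Take $a=\min_{j\in\mathcal G}\mu_j$. The sum in Theorem 3 runs over $\mathcal B$, where $g_a(\mu_i)>0$. Applying Lemma 2 and letting $\epsilon\downarrow0$ gives

$$
\liminf_T\frac{B_T\ln2}{\ln T}\ge\beta\sum_{i\in\mathcal B}n_ig_a(\mu_i)=\beta\kappa(\mu).
$$

(b) Take a subsequence converging to $(\rho,\eta)$. Since $\rho<\infty$, we may refine it so that $N_i(T)/\ln T\to x_i<\infty$ for every suboptimal $i$. Lemma 2 gives $x_i\ge\beta n_i$. Set $x_{i^*}=\infty$.

Build a cover $z$ by visiting the good arms in increasing order of mean. Raise each $z_j$ up to $x_j/\beta$, and stop as soon as $\sum_jz_j(\mu_j-c)=D$. The process stops because $x_{i^*}=\infty$. Then $x_i\ge\beta\max\{n_i,z_i\}$ for all $i$, so $\rho\ge\beta r(z)$.

If $D=0$, then $h(z)=0\le\eta$. Otherwise, let $a$ be the mean of the arm at which the process stops. Good arms with mean below $a$ have $x_j=\beta z_j$, those with mean above $a$ have $z_j=0$, and $g_a(a)=0$. By Theorem 3,

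$$
\eta\ge\sum_{i:\mu_i<a}x_ig_a(\mu_i)\ge\beta\sum_{i\in\mathcal B}n_ig_a(\mu_i)+\beta\sum_{j\in\mathcal G}z_jg_a(\mu_j)=\beta h(z).
$$

In the last step, the terms linear in $c-\mu_i$ cancel because $z$ is a cover. ∎

### A.6 Proof of Theorem 5

Write $\mathbb P_i,\mathbb E_i$ for state $i$, and let $p_t=\mathbb P_0(I_t\ne1\mid W,X_1,\dots,X_{t-1})$. We bound the exploration in state $0$ by treating two kinds of rounds separately.

*Rounds with $p_t\le3/4$.* Apply Lemma 1 with the prior concentrated on state $0$. In this state, arms $2,\dots,m$ have the same reward law, whose support is disjoint from that of arm 1. The $t$th factor of $L_T$ is therefore $1/p_t$ if $I_t\ne1$, and $1/(1-p_t)$ otherwise. With $H_2$ the binary entropy in bits,

$$
\sum_{t\le T}\mathbb E_0H_2(p_t)=\mathbb E_0\log_2L_T\le\mathbb E_0B_T\le2b.
$$

Since $H_2$ is concave and $H_2(3/4)>3/4$, we have $H_2(p)\ge p$ on $[0,3/4]$. These rounds thus contribute at most $2b$ to $\sum_t\mathbb E_0p_t$.

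*Rounds with $p_t>3/4$.* As laws of $(W,X_1,\dots,X_T)$, we have $\mathbb P_0\le2\mathbb P$. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P)\le\ln2$, and $q_t\ge c$ holds $\mathbb P_0$-almost surely.

If $p_t>3/4$, the conditional mean of $X_t$ under $\mathbb P_0$ is $1/2-2\lambda p_t<c-\lambda/2$. Under $\mathbb P$ it is $q_t\ge c$. By Pinsker's inequality, the divergence between the two conditional laws is at least $\lambda^2/2$. The chain rule then gives $\sum_{t\le T}\mathbb P_0(p_t>3/4)\le2/\lambda^2$.

Adding the two contributions,

$$
\sum_{i\ge2}\mathbb E_0N_i(T)\le2b+2/\lambda^2.\tag{18}
$$

*Testing.* Let $K_i$ be the divergence between the laws of $(W,\omega,X_1,\dots,X_T)$ in states $0$ and $i$. Using $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ and $\lambda\le1/8$,

$$
K_i=\mathbb E_0N_i(T)\;\mathrm{kl}\big(\tfrac12-2\lambda,\tfrac12+\lambda\big)\le39\lambda^2\,\mathbb E_0N_i(T).
$$

The Bretagnolle–Huber inequality states that $\mathbb P_0(F)+\mathbb P_i(F^c)\ge\frac12e^{-K_i}$ for every event $F$ (Lattimore and Szepesvári 2020, Theorem 14.2). Taking $F=\{N_i(T)>T/2\}$ gives $\mathbb E_0R_T+\mathbb E_iR_T\ge\frac{\lambda T}4e^{-K_i}$. By Jensen's inequality and Eq. (18),

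$$
\mathbb ER_T=\frac1{2(m-1)}\sum_{i\ge2}\big(\mathbb E_0R_T+\mathbb E_iR_T\big)\ge\frac{\lambda T}8\exp\Big(-\frac{78(\lambda^2b+1)}{m-1}\Big).\qquad∎
$$

### A.7 Proof of Theorem 6

*Lower bound.* The pair $(\pi_\lambda,1/2-\lambda)$ belongs to $\Pi_m$. Take $\lambda=\frac18\sqrt{m/b}\le\frac18$ in Theorem 5. Since $78(m/64+1)/(m-1)\le81$ for $m\ge2$, the bound holds with $c_0=e^{-81}/64$. We have not optimized this constant.

*Upper bound.* MOSS with horizon $b\ge m$ is deterministic and has expected regret at most $49\sqrt{mb}$ on every instance with rewards in $[0,1]$ (Audibert and Bubeck 2009).

In each of the first $b$ rounds, read one bit. If it is $1$, carry out the next step of MOSS, which sees only its own samples. If it is $0$, recommend the *greedy* arm, which has the highest posterior mean given all past arms and rewards. After round $b$, always recommend the greedy arm.

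Given the past, the greedy arm has posterior mean at least $\mu_1$, and every arm has mean at least $2c-\mu_1$. So Eq. (2) holds in every round.

For $t\le b$, let $\alpha_t$ be the expected gap of the arm that MOSS would pull next at the start of round $t$. The bit read in round $t$ is independent of that arm and of $\mu$, and MOSS takes at most $b$ steps. Hence

$$
\frac12\sum_{t\le b}\alpha_t\le49\sqrt{mb}.
$$

Let $\gamma_t$ be the expected gap of the greedy arm. Then $\gamma_t\le\alpha_t$ for $t\le b$. Moreover, $\gamma_t$ is nonincreasing, because the largest posterior mean is a submartingale. Each round $t\le b$ therefore costs at most $\alpha_t$, and each later round costs at most $\gamma_b\le\frac1b\sum_{t\le b}\alpha_t$. In total,

$$
\mathbb ER_T\le\frac Tb\sum_{t\le b}\alpha_t\le98\,T\sqrt{m/b}.\qquad∎
$$
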